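# Interpolation methods with memory for scalar semismooth equations

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the root-finding methods that interpolate at the last $p$ iterates, near a semismooth zero whose lateral derivatives are nonzero and distinct. If these derivatives have the same sign, then inverse polynomial interpolation and rational interpolation with a linear numerator converge locally and R-superlinearly from separated starting points. Their worst-case R-order is exactly $2^{1/(p+1)}$ for strongly semismooth functions and $p^{1/(p+1)}$ for piecewise $C^p$ functions. The latter is largest for $p=4$, and both tend to one. If the signs differ, the rational method started on one side of the zero has, for generic piecewise $C^p$ functions, an explicit R-order that tends to two. Finally, in exact arithmetic Brent's method has R-order at least $(1+\sqrt5)/2$ whenever it converges to a strongly semismooth zero of the first kind.

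## 1. Introduction

The secant method is the first member of two classical families of iterations that interpolate at the last $p$ iterates and need one new function value per step. One family uses inverse polynomial interpolation [13], the other rational interpolation [4, 6, 12]. At a simple zero of a smooth function both have order at least $\phi_p$, the positive root of $\phi^p=\phi^{p-1}+\dots+1$. These numbers increase to 2, which is the limit for methods based on function values [3]. Jiao and Gao [5] treat inverse interpolation for functions of class $C^{p-1,\nu}$. In all this work the function is differentiable at its zero.

Potra, Qi and Sun [9] discovered that the secant method remains superlinear at a semismooth zero with different nonzero lateral derivatives. They obtained the R-order $\sqrt[3]2$ when these derivatives have the same sign and $\sqrt2$ when they do not. They also gave a modification with efficiency index $\sqrt2$. A further modification appears in [1], and the analysis now underlies level-set methods for constrained least squares problems [7, 8]. These papers all use two-point formulas.

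We ask what becomes of the other members of the two families at such a zero, and how many points one should use there. We have not found this question in the literature. Table 1 summarizes the answer.

**Table 1.** Worst-case R-orders. The second and third rows hold for both families. The last row is for the rational family with one-sided starting points and nonzero error constants.

| | order | $p=2$ | 3 | 4 | 5 | 6 | $p\to\infty$ |
|---|---|---|---|---|---|---|---|
| smooth (classical) | $\phi_p$ | 1.618 | 1.839 | 1.928 | 1.966 | 1.984 | 2 |
| same sign, strongly semismooth | $2^{1/(p+1)}$ | 1.260 | 1.189 | 1.149 | 1.122 | 1.104 | 1 |
| same sign, piecewise $C^p$ | $p^{1/(p+1)}$ | 1.260 | 1.316 | 1.320 | 1.308 | 1.292 | 1 |
| different signs, piecewise $C^p$ | $\lambda_p^{1/p}$ | 1.414 | 1.527 | 1.583 | 1.620 | 1.650 | 2 |

Section 2 shows that the error of interpolation across a kink has a fixed sign, whatever the degree, and determines its size. In Section 3 we treat lateral derivatives of the same sign, with no restriction on their ratio. Late in the iteration, every crossing to the steeper side stalls the method for $p$ steps. For this reason four points are best in the piecewise smooth case, and two in the strongly semismooth case.

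In Section 4 we treat lateral derivatives of different signs. Although the function is then not even locally invertible, additional points are much more useful.

In Section 5 we show that two existing methods avoid the stalling. Interpolation at all previous iterates has R-order at least 2 for piecewise analytic functions. Brent's method [2] has efficiency index at least $1.618\ldots$ under strong semismoothness alone. For distinct lateral derivatives of the same sign this improves on the index $\sqrt2$ of [9].

## 2. Some properties of interpolation across a kink

Throughout, $F:\mathbb R\to\mathbb R$ is semismooth [10] at a zero $x^*$, and its lateral derivatives $d^-,d^+$ at $x^*$ are **nonzero and distinct**. We take $x^*=0$. We use the following consequences of the definitions (see [9, Sect. 2]).

- $F(x)=d^\pm x+o(x)$ as $x\to0\pm$.
- If $d^+d^->0$, then $F$ has a Lipschitz inverse near 0.
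- If $F$ is strongly semismooth at 0, then $F'(x)=d^\pm+O(x)$ almost everywhere near 0.

We call $F$ *piecewise $C^p$*, or *piecewise analytic*, if on each side of 0 it agrees locally with a function that is $C^p$, or analytic, around 0. We write $X\asymp Y$ if $X/Y$ stays between two positive constants. A sequence $x^k\to0$ has R-order at least $\rho$ if $\liminf\rho^{-k}\log(1/|x^k|)>0$. It has R-order exactly $\rho$ if $\log(1/|x^k|)\asymp\rho^k$.

Given points $x_1,\dots,x_p$, $p\ge2$, consider the formulas

$$x_{\rm new}=P(0),\quad\text{where }\deg P<p\text{ and }P(F(x_j))=x_j\text{ for all }j,\tag{I}$$

$$x_{\rm new}=\frac{(x/F)[x_1,\dots,x_p]}{(1/F)[x_1,\dots,x_p]},\tag{R}$$

where brackets denote divided differences. Formula (R) gives the zero of the interpolant $(x-x_{\rm new})/Q(x)$ with $\deg Q\le p-2$. For $p=2$ both are the secant step. We use (I) only when $d^+d^->0$.

**Algorithm 2.1** *(The $p$-point methods)*

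*Step 1.* Choose $x^{1-p},\dots,x^0$ and one of the formulas (I), (R). Set $k:=0$.

*Step 2.* Stop if a zero has been found. Otherwise apply the formula to $x^{k-p+1},\dots,x^k$ to obtain $x^{k+1}$.

*Step 3.* Increase $k$ by one and return to Step 2.

For $0<\delta<1$, a finite set is *$\delta$-separated* if $|t-u|\ge\delta\max\{|t|,|u|\}$ for any two of its elements. Separated starting points are easy to produce without knowing $x^*$. For fixed $\varepsilon>0$ and $x^0$ near $x^*$, the points $x^{-j}=x^0+j\varepsilon F(x^0)$ are $\delta$-separated with $\delta$ independent of $x^0$. They lie on one side of $x^*$ if $p\varepsilon|d^\pm|<1$.

Both formulas are invariant under reflection of $x$ and scaling of $F$. We may therefore assume

$$0<d^+<d^-\qquad\text{or}\qquad d^-<0<d^+ .$$

To a point $x\ne0$ we attach the *node* $t=F(x)$ for (I), and $t=x$ for (R). In both cases put $w(t)=x/F(x)$. The lateral limits of $w$ at 0 are $w_\pm=1/d^\pm$, and
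$$\kappa:=w_+-w_->0 .$$

Let $T$ be a set of $m$ nonzero nodes. The polynomial interpolating a function $g$ on $T$ takes at 0 the value
$$L_Tg=\sum_{t\in T}\ell_t\,g(t),\qquad \ell_t=\prod_{u\in T\setminus\{t\}}\frac u{u-t}.$$
In particular,
$$L_T(tg)=(-1)^{m-1}g[T]\prod_{t\in T}t.\tag{2.1}$$
Hence both methods take the form
$$t_{\rm new}=\frac{L_T(tw)}W,\qquad W=w(t_{\rm new})\ \text{ for (I)},\qquad W=L_Tw\ \text{ for (R)}.\tag{2.2}$$

We call $T$ *mixed* if it contains nodes of both signs, and *one-sided* otherwise. Let $\tau\le\tau'$ be the two smallest moduli of its nodes and $\eta$ the largest. For mixed $T$, let $\alpha>0$ and $-\beta<0$ be the nodes adjacent to 0, and put
$$\mu=\max\{\alpha,\beta\},\qquad \Delta(T)=\mu\prod_{t\in T}\min\{1,|t|/\mu\}\le\tau .$$
Finally, let
$$D(T)=L_T(\max\{t,0\}),\qquad\theta(T)=L_T(1_{t>0}).$$
If $T$ is one-sided and $m\ge2$, then $D=0$.

The positivity of $D$ in the next lemma is classical in another guise, since $D$ is a value of a Pólya frequency function [11]. We obtain it, together with the bounds that we need, from Neville's recurrence.

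**Lemma 2.2** *Let $T$ be mixed.*

*(i) $L_T$ is a convex combination of the functionals $L_S$ with $S\subset T$ one-sided.*

*(ii) $0\le\theta\le1$, $\;1-\theta\le m\alpha/\beta$, and $D\le\theta\alpha$.*

*(iii) If $t$ is the only node of its sign, then $D=|t|\prod_{u\ne t}|u|/(|u|+|t|)$.*

*(iv) $2^{-m}\Delta\le D\le2^m\Delta$. In particular $D>0$.*

*Proof.* For nodes $u>0>-v$ of $T$, Neville's recurrence reads
$$L_T=\frac u{u+v}L_{T\setminus\{u\}}+\frac v{u+v}L_{T\setminus\{-v\}}.\tag{2.3}$$
Iterating it gives (i), and hence $0\le\theta\le1$. The choice $u=\alpha$ gives
$$1-\theta(T)\le\alpha/\beta+1-\theta(T\setminus\{-v\}).$$
Removing the negative nodes one at a time proves the second bound in (ii).

The inequality $D\le\theta\alpha$ is an equality if $\alpha$ is the only positive node. It also holds for sets of positive nodes with least element $\alpha$, since then $\theta=1$ and $D\in\{0,\alpha\}$. The general case follows by induction from (2.3) with $u\ne\alpha$.

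In (iii), $D=\ell_tt$ if $t>0$. The case $t<0$ follows by reflection, because $L_T$ annihilates the identity function.

In the situation of (iii) we have $\Delta=|t|\prod_{u\neq t}\min\{1,|u|/|t|\}$, so (iv) holds. Otherwise take for $u$ and $-v$ the extreme nodes, say with $u\ge v$. Both subsets in (2.3) are mixed and have the same $\mu$ as $T$, and $u\ge\mu$. The first subset has the same $\Delta$ as $T$ and weight at least $1/2$. For the second, $\Delta$ is divided by $\min\{1,v/\mu\}$, and the weight is at most this number. Thus (iv) follows by induction. □

**Lemma 2.3** *(a) For $\delta$-separated sets of $p$ nodes, as $\eta\to0$,*
$$L_T(tw)=\kappa D+o(\tau),\qquad L_Tw=w_-+\kappa\theta+o(1).$$
*If $F$ is strongly semismooth at 0, then $o(\tau)$ may be replaced by $O(\tau\tau')$.*

*(b) Let $T$ be any set of $m\ge2$ nodes, and let $M\eta\le1/4$. Suppose that $|w(t)-w_{\operatorname{sgn}t}|\le M|t|$ on $T$, and that $|w[S]|\le M^{|S|-1}$ for all one-sided $S\subseteq T$ with $|S|\ge2$. Then*
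$$|L_Tw-w_--\kappa\theta|\le3M\eta ,$$
*and if $T$ is mixed,*
$$|L_T(tw)-\kappa D|\le6M\eta D .$$

*Proof.* Put $\tilde w(t)=w(t)-w_{\operatorname{sgn}t}$. The quantities to be estimated are $L_T(t\tilde w)$ and $L_T\tilde w$.

(a) Separation gives
$$|\ell_t|\le\delta^{1-p}\prod_{u\ne t}\min\{1,|u|/|t|\}.\tag{2.4}$$
Hence $\ell_t=O(1)$, $\ell_tt=O(\tau)$ and $\ell_tt^2=O(\tau\tau')$. It remains to note that $\tilde w=o(1)$, and that $\tilde w=O(t)$ in the strongly semismooth case.

(b) For one-sided $S$, Newton's interpolation formula gives $|L_S\tilde w|\le M\eta+\sum_{j\ge1}(M\eta)^j\le3M\eta$. Lemma 2.2(i) now yields the first bound.

For mixed $T$ we prove $|L_T(t\tilde w)|\le\epsilon_mD(T)$, where
$$\epsilon_2=2M\eta,\qquad \epsilon_m=\epsilon_{m-1}+(2M\eta)^{m-2}.$$
This suffices, since $\epsilon_m\le6M\eta$. For $T=\{u,-v\}$ we have $L_T(t\tilde w)=(\tilde w(u)-\tilde w(-v))D$. For $m\ge3$ apply (2.3). By induction the mixed subsets contribute at most $\epsilon_{m-1}D(T)$ in total. At most one subset is one-sided, say $S=T\setminus\{u\}$. By (2.1) and Lemma 2.2(iii) it contributes at most
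$$\frac u{u+v}M^{m-2}\prod_{t\in S}|t|\le(2M\eta)^{m-2}D(T).\qquad\square$$

Near 0 the hypotheses of (b) hold with a fixed $M$ in each of three cases.

- $F$ is piecewise $C^p$ and $m\le p$. Indeed, $w$ is then piecewise $C^{p-1}$.
- $F$ is piecewise analytic and $m$ is arbitrary. This follows from Cauchy's estimates.
- $F$ is strongly semismooth at 0 and $T$ is mixed with $m\le3$. Indeed, $(x/F)'=(F-xF')/F^2$ is essentially bounded, so $w$ is Lipschitz on each side.

If $F$ is piecewise $C^p$ and $T$ consists of $p$ nodes of the same sign $\pm$, then (2.1) and (2.2) give the classical error relation
$$t_{\rm new}=(C_\pm+o(1))\prod_{t\in T}t,\qquad C_\pm=\frac{(-1)^{p-1}w^{(p-1)}(0\pm)}{(p-1)!\,w_\pm}.\tag{2.5}$$
We say that the method *overshoots* on $F$ if $C_+<0<(-1)^pC_-$. This means that small one-sided sets produce a node of the opposite sign. It is an open condition on the two pieces of $F$. It occurs for any prescribed $d^\pm$, since we may take $w(t)=w_\pm(1+C_\pm(-t)^{p-1})$. The secant method overshoots on both numerical examples of [9].

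From now on $t_k$ is the node of $x^k$, and $T_k=\{t_{k-p+1},\dots,t_k\}$ is the $k$th *window*. The quantities $\tau_k,\eta_k,W_k$ refer to $T_k$. Note that $|t_k|\asymp|x^k|$.

## 3. Lateral derivatives of the same sign

The sign argument in the following proof extends the one used for $p=2$ in [9, Theorem 3.2].

**Theorem 3.1** *Let $d^+d^->0$, $p\ge2$ and $0<\delta<1$. There is a neighborhood $\mathcal U$ of $x^*$ such that Algorithm 2.1, with either formula, is well defined for all $\delta$-separated starting points in $\mathcal U$. It either stops at $x^*$ or converges to $x^*$ $(p+1)$-step Q-superlinearly. The R-order is at least $2^{1/(p+1)}$ if $F$ is strongly semismooth at $x^*$, and at least $p^{1/(p+1)}$ if $F$ is piecewise $C^p$.*

*Proof. Convergence.* Fix $q$ with $\kappa/w_+<q<1$. After decreasing $\delta$ and $\mathcal U$, we may assume that $\delta\le1-q$ and that $T_0$ is $\delta$-separated.

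Suppose that $T_k$ is $\delta$-separated and $\eta_k$ is small. Lemmas 2.2 and 2.3(a) give $w_-/2\le W_k\le2w_+$ and
$$t_{k+1}=\kappa D(T_k)/W_k+o(\tau_k)=O(\tau_k).\tag{3.1}$$
Since $D\ge0$, it follows that
$$t_{k+1}=o(\tau_k)\quad\text{if $T_k$ is one-sided or }t_{k+1}<0.\tag{3.2}$$
If $T_k$ is mixed and $t_{k+1}>0$, then $W_k\ge w_-+\kappa\theta+o(1)$ for both formulas. Lemma 2.2(ii) then gives
$$t_{k+1}\le\Big(\frac{\kappa\theta}{w_-+\kappa\theta}+o(1)\Big)\alpha\le q\alpha.\tag{3.3}$$
In every case $|t_{k+1}|\le q\eta_k$, and $|t_{k+1}|\le q|t|$ for each $t\in T_k$ of the same sign as $t_{k+1}$. Hence $T_{k+1}$ is $\delta$-separated and $\eta_{k+1}\le\eta_k$. By induction the method is well defined and $\eta_{k+p}\le q\eta_k$.

*Stalling.* Let $k$ be large and $t_{k-1}>0>t_k$. We claim that
$$t_{k+1},\dots,t_{k+p}\ \text{ are positive and }\asymp|t_k|.\tag{3.4}$$
By (3.2), $t_k$ has the smallest modulus in $T_k$, so $\mu=\alpha\le t_{k-1}$. By (3.1), the nodes of $T_k$ older than $t_{k-1}$ have modulus at least a constant times $t_{k-1}$. Therefore $\Delta(T_k)\asymp|t_k|=\tau_k$. Lemma 2.2(iv) and (3.1) now prove the claim for $t_{k+1}$.

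Suppose that it holds up to $t_{k+j}$, where $1\le j<p$. Then $T_{k+j}$ contains $t_k<0$ and $t_{k+1}>0$, and all its moduli are at least a constant times $|t_k|$. So again $\Delta\asymp\tau\asymp|t_k|$, and the claim follows for $t_{k+j+1}$.

There are thus two possibilities. Either the sign of $t_k$ is eventually constant, or the late negative nodes have indices $k_1<k_2<\cdots$ with $k_{i+1}\ge k_i+p+1$. In the second case the only late mixed windows are $T_{k_i},\dots,T_{k_i+p-1}$. In both cases any $p+1$ consecutive late windows include a one-sided one. By (3.1) and (3.2), $t_{k+p+1}=o(t_k)$.

*Order.* Let $s=2$ in the strongly semismooth case and $s=p$ in the piecewise $C^p$ case. Put $\rho=s^{1/(p+1)}<3/2$. By Lemma 2.3(a) or (2.5), there is $C\ge1$ such that $|t_{k+1}|\le C|t_k\cdots t_{k-s+1}|$ whenever $T_k$ is one-sided. For such $k$ the numbers $a_k=-\log(C|t_k|)$ satisfy
$$a_{k+1}\ge a_k+\dots+a_{k-s+1}.$$
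Suppose that $a_{n-p+1},\dots,a_n\ge A>0$ and that $T_n,\dots,T_{n+j-1}$ are one-sided. The recursion gives the lower bounds $sA$ and $(2s-1)A$ for its first two terms, and by induction
$$a_{n+j}\ge s(3/2)^{j-1}A\ge\rho^{p+j}A.\tag{3.5}$$
This settles the case of eventually constant sign.

In the other case, (3.4) provides a constant $K$ such that $a_k\ge a_{k_i}-K$ for $k_i\le k\le k_i+p$. By (3.5) with $n=k_i+p$,
$$a_k\ge\rho^{k-k_i}(a_{k_i}-K)\qquad(k_i+p<k\le k_{i+1}).$$
In particular $\rho^{-k_{i+1}}a_{k_{i+1}}\ge\rho^{-k_i}a_{k_i}-K\rho^{-k_i}$. Take $k_1$ so large that $a_{k_1}>2K/(1-\rho^{-1})$. Summation gives $\rho^{-k_i}a_{k_i}\ge\rho^{-k_1}a_{k_1}/2$ for all $i$. Together with the bounds for the intermediate indices, this proves $\liminf\rho^{-k}a_k>0$. □

Neither order can be improved. The second is attained on an open set of functions, from all admissible starting points.

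**Theorem 3.2** *Let $d^+d^->0$ and $p\ge2$, and fix one of the two formulas.*

*(i) If $F$ is piecewise $C^p$, the method overshoots, and $\mathcal U$ is small enough, then every run in Theorem 3.1 is infinite and has R-order exactly $p^{1/(p+1)}$.*

*(ii) There is a strongly semismooth function with the prescribed lateral derivatives for which a convergent run with separated windows has R-order exactly $2^{1/(p+1)}$.*

*Proof.* (i) By Lemma 2.3(b), a mixed window produces a positive node. By (2.5), a one-sided window produces a nonzero node of the opposite sign. So the run is infinite and its sign is not eventually constant. By (3.4) and (2.5), $k_{i+1}=k_i+p+1$ and $|t_{k_{i+1}}|\asymp|t_{k_i}|^p$. Hence $\log(1/|t_{k_i}|)\asymp p^i$, and (3.4) covers the remaining indices.

(ii) Let $F_0(x)=d^\pm x$ for $\pm x\ge0$. Let $\chi$ be a smooth function with $\chi(1)=1$ that vanishes outside $(q,1/q)$. Consider the functions
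$$F(x)=F_0(x)+\sum_i\xi_i^2\,\chi(x/\xi_i),\qquad0<\xi_{i+1}\le q^2\xi_i,\tag{3.6}$$
with finitely or infinitely many terms. They are smooth away from 0 and satisfy $F'(x)=d^\pm+O(x)$ uniformly. Hence they are strongly semismooth, and the estimates of the preceding proof hold uniformly for them.

Take $\xi_1$ small and $x^{-j}=q^{-j}\xi_1$. Suppose that $\xi_1,\dots,\xi_i$ have been chosen, and that the run has reached $p$ positive points ending with $\xi_i$, the others being at least $\xi_i/q$ and satisfying $F=F_0$. At the last node $-\tilde w\asymp\xi_i$ and $1\le\ell_t\le\delta^{1-p}$, while $\tilde w=0$ at the others. So the next iterate is negative and has modulus $\asymp\xi_i^2$.

By (3.3) and (3.4), it is followed by $p$ positive iterates $\asymp\xi_i^2$, with successive ratios at most $q$. Let $\xi_{i+1}$ be the last of them. Adding its term to (3.6) changes no function value used so far, and the construction continues. Since $\xi_{i+1}\asymp\xi_i^2$ and each cycle takes $p+1$ steps, the assertion follows. □

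*Remark.* Take $p=2$ and reverse the sign of the sum in (3.6). Then $\xi_i$ is followed by a positive iterate $\asymp\xi_i^2$, a negative one of modulus $\asymp\xi_i^3$, and two positive ones $\asymp\xi_i^3$. Let $\xi_{i+1}$ be the last of these. Along this run $|x^{k+3}|\asymp|x^k|^{3/2}$ for infinitely many $k$. So the 3-step Q-quadratic estimate stated in [9, Theorem 3.2] does not hold along every convergent run. The R-order $\sqrt[3]2$ deduced from it is nevertheless correct, by Theorem 3.1.

## 4. Lateral derivatives of different signs

Now $F$ has no local inverse, and we consider only formula (R). Let $\lambda_p$ be the larger root of
$$\lambda^2-(2^{p-2}+1)\lambda-(p-2)2^{p-2}=0.$$
Then $\lambda_2=2$, $\lambda_3=(3+\sqrt{17})/2$, and $2^{p-2}<\lambda_p\le2^{p-1}\le\phi_p^p$.

**Theorem 4.1** *Let $d^+d^-<0$, $p\ge2$ and $0<\delta<1$. There is a neighborhood $\mathcal U$ of $x^*$ such that Algorithm 2.1 with formula (R) is well defined for all $\delta$-separated starting points in $\mathcal U$ that lie on one side of $x^*$. It either stops at $x^*$ or converges to $x^*$ 2-step Q-superlinearly.*

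*If $F$ is piecewise $C^p$ and $C_+C_-\ne0$, then the R-order is exactly $\lambda_p^{1/p}$ when the method overshoots, and exactly $\phi_p$ otherwise.*

*Proof.* Here $\kappa=|w_+|+|w_-|$. Decrease $\delta$ so that $\delta<1-|w_\pm|/\kappa$. Let $\epsilon>0$ be small, and choose $\mathcal U$ so that the two errors in Lemma 2.3(a) are at most $\epsilon\tau$ and $\epsilon$. The constants below depend only on $p$, $\delta$ and $d^\pm$.

We prove by induction that $T_k$ is $\delta$-separated, that $W_k$ has the sign of $t_k$, and that $|W_k|\ge\frac12\min|w_\pm|$. Since $0\le D\le2^p\tau$, these properties imply, for a fixed $K$,
$$|t_{k+1}|\le K\tau_k,\qquad\text{and}\qquad|t_{k+1}|\le K\epsilon\tau_k\ \text{ if }t_kt_{k+1}<0.\tag{4.1}$$
Assume that $T_k$ is $\delta$-separated and that (4.1) held at all earlier steps. By symmetry let $t_k>0$.

If $T_k$ is mixed, let $t_n$ be its most recent negative node. By (4.1), each of $t_{n+1},\dots,t_k$ is $O(\epsilon\tau_n)$, and $\tau_n\le\beta$. Hence $\mu=\beta$, and $\theta=1+O(\epsilon)$ by Lemma 2.2(ii). Thus $W_k=w_++O(\epsilon)$, whether or not $T_k$ is mixed. We distinguish three cases.

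(i) *$T_k$ is one-sided.* Then $t_{k+1}=O(\epsilon\tau_k)$.

(ii) *$T_k$ is mixed and $k\ge n+2$.* Two nodes are $O(\epsilon\mu)$, so $\Delta\le\tau\tau'/\mu=O(\epsilon\tau_k)$. Again $t_{k+1}=O(\epsilon\tau_k)$.

(iii) *$T_k$ is mixed and $k=n+1$.* In the sum $D=\sum_{t>0}\ell_tt$, the node $t_k$ has weight $1+O(\epsilon)$. Any other positive $t\in T_k$ is followed by a change of sign no later than at $t_n$. So $t_n=O(\epsilon t)$ by (4.1), and (2.4) gives $\ell_tt=O(t_k|t_n|/t)=O(\epsilon t_k)$. Therefore
$$t_{k+1}=(\kappa/w_++O(\epsilon))\,t_k .$$

In each case $|t_{k+1}|\le\eta_k/2$, and $T_{k+1}$ is $\delta$-separated by the choice of $\delta$. This completes the induction and proves convergence. Case (iii) cannot occur twice in succession, so $t_{k+2}=O(\epsilon t_k)$. The estimates at a given step involve only the preceding $p$ steps, so $\epsilon$ may be taken arbitrarily small for large $k$. Hence $t_{k+2}=o(t_k)$.

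Now let $F$ be piecewise $C^p$ with $C_+C_-\ne0$. By Lemmas 2.2(iv) and 2.3(b), a mixed window produces a node with the sign of $t_k$ and with modulus $\asymp\Delta(T_k)$. By (2.5), a one-sided window produces a nonzero node. So the run is infinite, and the sign can change only after $p$ nodes of equal sign.

If the method does not overshoot, then one-sided windows of at least one sign reproduce that sign. The sign is therefore eventually constant, and (2.5) gives $\log(1/|t_k|)\asymp\phi_p^k$.

If the method overshoots, the sign changes after exactly $p$ nodes. Put $a_k=-\log|t_k|$. Let $n$ be the last index of a late block of equal signs, and let $b_n=a_{n+1}-a_n>0$. For $1\le j<p$, the window $T_{n+j}$ has $\mu\asymp|t_n|$ by (4.1), and its nodes of modulus less than $\mu$ are $t_{n+1},\dots,t_{n+j}$. Hence
$$a_{n+j+1}-a_n=\sum_{i=1}^j(a_{n+i}-a_n)+O(1).$$
It follows that $a_{n+j}=a_n+2^{j-2}b_n+O(1)$ for $2\le j\le p$. By (2.5), $a_{n+p+1}=pa_n+2^{p-1}b_n+O(1)$. Thus
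$$\begin{pmatrix}a_{n+p}\\ b_{n+p}\end{pmatrix}=\begin{pmatrix}1&2^{p-2}\\ p-1&2^{p-2}\end{pmatrix}\begin{pmatrix}a_n\\ b_n\end{pmatrix}+O(1).$$
The matrix is positive and has Perron root $\lambda_p$. Let $V_n$ be the product of a positive left eigenvector with $(a_n,b_n)^T$. Then $V_{n+p}=\lambda_pV_n+O(1)$ and $V_n\to\infty$, so $V_n\asymp\lambda_p^{n/p}$. Since $a_{n+j}\asymp V_n$ for $1\le j\le p$, the proof is complete. □

## 5. Two methods that do not stall

We return to the case $d^+d^->0$. For piecewise smooth $F$, one negative node in the window keeps the new iterates positive. The stalling recurs only because Algorithm 2.1 eventually discards this node. The simplest remedy is to discard nothing.

**Theorem 5.1** *Let $d^+d^->0$ and let $F$ be piecewise analytic. Let $x^0\ne x^1$ be sufficiently close to $x^*$, and compute $x^{k+1}$ by (I) or (R) from all of $x^0,\dots,x^k$. This iteration is well defined, and it either stops at $x^*$ or converges to $x^*$ with R-order at least 2.*

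*Proof.* Lemma 2.3(b) applies to all the sets $\{t_0,\dots,t_k\}$ with the same $M$, and $W\ge w_-/2$. Let $q$ be as in Section 3. While the set is one-sided, (2.1) gives
$$|t_{k+1}|\le(2/w_-)M^k|t_0\cdots t_k|\le q\tau .$$
Once it is mixed, Lemma 2.3(b) and the computation (3.3) give $0<t_{k+1}\le q\alpha$. So the nodes are distinct and tend to zero.

In the mixed case $\beta$ no longer changes, and Lemma 2.2(iv) gives $D\le2^{k+1}\eta\prod_{j\le k}(|t_j|/\beta)$. In both cases, then, $|t_{k+1}|\le K^k|t_0\cdots t_k|$ for $k\ge1$, where $K$ depends on the run. The products $P_k=\prod_{j\le k}(K|t_j|)$ tend to zero and satisfy $K|t_{k+1}|\le P_k$ and $P_{k+1}\le P_k^2$. The assertion follows. □

Thus unlimited memory guarantees order 2, although the order guaranteed by $p$ points tends to 1.

Brent's method also keeps a point on each side of the zero. Its safeguards, however, can force bisections, and a bisection could cross to the steeper side. We show that near the zero this never happens. The following is the procedure of [2] in exact arithmetic with zero tolerance.

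**Algorithm 5.2** *(Brent's method)* Let $F(a)F(b)<0$.

*Step 1.* Set $c:=a$ and $e:=h:=|b-a|$.

*Step 2.* If $|F(c)|<|F(b)|$, replace $(a,b,c)$ by $(b,c,b)$. Stop if $F(b)=0$.

*Step 3.* If $|F(a)|>|F(b)|$, compute a trial point $z$ by (I) from the distinct points among $a,b,c$. Accept it if
$$0\le\frac{z-b}{c-b}<\frac34\qquad\text{and}\qquad|z-b|<\frac e2,\tag{5.1}$$
and then set $e:=h$, $h:=|z-b|$. If no point is accepted, set $z:=(b+c)/2$ and $e:=h:=|z-b|$.

*Step 4.* Set $a:=b$, $b:=z$. Go to Step 1 if $F(b)F(c)>0$, and to Step 2 otherwise.

The *bracket* is the closed interval between $b$ and $c$. Let $b^k$ be the value of $b$ at the $k$th execution of Step 3. Each iteration uses one new function value.

**Theorem 5.3** *Let $d^+d^->0$ and let $F$ be strongly semismooth at $x^*$. If the starting points are sufficiently close to $x^*$, then Algorithm 5.2 stops at $x^*$ or $b^k\to x^*$. In every infinite run with $b^k\to x^*$, wherever it starts, there are only finitely many bisections, $c$ is eventually constant, and the R-order of $\{b^k\}$ is at least $(1+\sqrt5)/2$.*

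*Proof.* Scale $F$ so that $d^-=1$ and $d^+=r\in(0,1)$. Then $\kappa=(1-r)/r$.

*Small brackets.* Let the initial bracket be $[-v,u]\subset[-\epsilon,\epsilon]$, with $\epsilon$ small. We show that the endpoint $-v$ is kept as long as the algorithm runs. Write $\simeq$ and $\lesssim$ for relations that hold up to a factor $1+O(\epsilon)$. By Lemma 2.3(b), every trial point satisfies $z\simeq\kappa D>0$.

Suppose that $b=-v$ at the first execution of Step 3. Then either the secant point is accepted, or $F(u)=|F(-v)|$, $u>v$ and the midpoint is taken. In both cases $z>0$ and $F(z)<|F(-v)|$. For the secant point this follows from $F(z)\simeq(1-r)D$ and Lemma 2.2(iii). The algorithm then restarts at Step 1 with $c=-v$. We may therefore assume that initially $b=u_0>0$ and $a=c=-v$.

As long as the new points are positive, $c$ is unchanged and $b$ takes values $u_0>u_1>\cdots$. Let $B_j=u_j+v$ be the length of the bracket. By Lemma 2.2(iii), the trial points are
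$$z_0\simeq\frac{(1-r)u_0v}{v+ru_0},\qquad z_j\simeq\frac{(1-r)u_jv}{v+ru_j}\cdot\frac{ru_{j-1}}{v+ru_{j-1}}\quad(j\ge1).\tag{5.2}$$
A negative point could arise only from a bisection with $u_n<v$. So suppose that $u_n<v$. Then $|F(a)|>|F(b)|$ and $0<u_n-z_n<u_n<B_n/2$. Hence (5.1) holds if $e\ge B_n$.

We do have $e\ge B_n$, unless $n=j+2\ge2$ and both $u_{j+1}$ and $u_{j+2}$ were accepted trial points. In that case $e=u_j-u_{j+1}$, and it suffices to prove $u_n<e/2$. By (5.2), $u_{j+1}\lesssim(1-r)u_j$, so the subtraction preserves relative errors, and
$$e\gtrsim\frac{ru_jB_j}{v+ru_j},\qquad\frac{u_n}e\lesssim(1-r)\frac v{v+ru_{j+1}}\cdot\frac{u_{j+1}}{B_j}.\tag{5.3}$$

Let $j\ge1$. By the first test in (5.1), or by bisection, $u_{j-1}\le B_{j-1}\le4B_j$. The last factor in (5.2) is therefore at most $4rB_j/(v+4ru_j)$. Hence
$$\frac{u_n}e\lesssim\frac{u_{j+1}}{B_j}\lesssim\frac{4ru_jv}{(v+ru_j)(v+4ru_j)}\le\frac49 .$$

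Let $j=0$. Then (5.2) gives $u_2\simeq ru_1^2/(v+ru_1)$, and so $u_1-u_2\simeq u_1v/(v+ru_1)$. The point $u_2$ was accepted with $e=B_0$, so $u_1-u_2<B_0/2$. By (5.3), $u_n/e\lesssim(1-r)/2$.

In both cases $u_n<e/2$ for small $\epsilon$. Thus no negative point is generated. Moreover $u_{j+1}\le(1-r/2)u_j$ for both kinds of step, which proves local convergence.

*Arbitrary convergent runs.* Let $b^k\to0$. The brackets are nested, so they all contain 0. The step lengths $|z-b|$ tend to zero. This is clear if there are infinitely many bisections. Otherwise each late step is shorter than half of one of the two preceding steps.

A return to Step 1 is a fresh start from a bracket whose length equals the last step length. If this happened infinitely often, the brackets would shrink to $\{0\}$, contrary to the first part of the proof. So eventually $F(z)$ has the sign of $F(b)$. Since $F$ is monotone near 0, the point $z$ then lies between 0 and $b$, and no exchange occurs in Step 2. Hence $c\ne0$ is eventually constant. The bracket has length at least $|c|$, so there are only finitely many bisections.

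Every late step therefore interpolates at $b^{k-1}$, $b^k$ and $c$, where the first two points lie on the same side of 0. By Newton's interpolation formula,
$$b^{k+1}=s_k+g_kF(b^{k-1})F(b^k),$$
where $s_k$ is the secant point of $b^{k-1},b^k$ and $g_k$ is the second divided difference of the inverse data. The numbers $g_k$ are bounded, because $F(c)\ne0$ is fixed and the local inverse is Lipschitz. Also $s_k=O(|b^{k-1}b^k|)$ by (2.1), because $w$ is Lipschitz on each side. Thus $|b^{k+1}|=O(|b^k||b^{k-1}|)$, which gives the stated order. □

## 6. Final remarks

At a zero with distinct lateral derivatives of the same sign, the rule for discarding points matters more than the number of points. For piecewise smooth functions, neither family can guarantee an order above $4^{1/5}=1.3195\ldots$ with a window of fixed length. Brent's method uses three points and guarantees $1.618\ldots$ under strong semismoothness alone.

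All our results are asymptotic and assume exact arithmetic. Their constants depend on $F$ and $p$, and they are not uniform as $d^+-d^-\to0$. For lateral derivatives of different signs and $p\ge3$, we have not determined the worst-case order under strong semismoothness alone. Direct polynomial interpolation, such as Muller's method, is not covered.
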